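# Optimal rates of least-square regression with Markov chain samples: a cube-root law at the threshold γρ = 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zou, Li and Xu analysed least-square regularized regression for stationary Markov chains whose one-step laws are within total variation distance $(1-a)/2$ of the stationary law. We determine how far their bounds can be improved, uniformly in $a\in(0,1]$. For estimating a bounded mean to accuracy $\varepsilon$ from $m$ samples, the optimal worst-case error probability is $\exp(-\Theta(m\min\{a,\varepsilon^2(a+\varepsilon)\}))$, up to a constant factor. For regression with bounded outputs, under their approximation and covering conditions and for $a\ge C\ln m/m$, dependence contributes a term of order $\min\{1/(ma),m^{-2/3}\}$ to both upper and lower bounds on the minimax risk. The bounds match for Sobolev kernels of integer order on an interval. Every algorithm that ignores the order of the samples, including regularized least squares, has worst-case risk at least of order $1/(ma)$ in this range. The upper bounds come from a new reweighting of the trajectory and do not need reversibility.

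*Keywords:* Least-square regression; Uniformly ergodic Markov chain; Minimax lower bound; Concentration; Learning theory

## 1. Introduction

Generalization bounds for dependent samples deteriorate as the dependence grows, and it is natural to ask how much of this loss is necessary. Zou, Li and Xu [1] considered chains with $\|P^n(z,\cdot)-\pi\|_{TV}\le\gamma\rho^n$ under the standing assumption $\gamma\rho<1/2$. Write $a=1-2\gamma\rho$. Their bounds depend on the chain through
$$A_m=\sum_{k<m}(1-a)^k\asymp\min\{m,1/a\}.$$
They state the tail bound $2\exp(-m\varepsilon^2/(2A_m^2))$ for the sample mean of a function bounded by one. From it they derive, for fixed $a$, the learning rate $m^{-\beta/((1+\beta)(2+s))}$, where $\beta$ and $s$ are the approximation and covering exponents.

Sharper results are available. León and Perron [2] found the optimal Hoeffding bound for reversible chains. Paulin [3] and Fan, Jiang and Sun [4] treated non-reversible chains, and [4] gives the tail $2\exp(-cma\varepsilon^2)$ in the present setting. Steinwart, Hush and Scovel [5] obtained optimal regression rates for independent samples. Bresler et al. [6] proved that in agnostic linear regression a factor of the mixing time is unavoidable over all chains with that mixing time. Ziemann et al. [7] replaced this factor, in the leading term, by a variance of the noise process. Kachaiev et al. [8] recently derived fast rates for kernel ridge regression from a concentration inequality whose effective sample size is $m$ times the spectral gap. Finally, Greenwood and Wefelmeyer [9] showed that empirical averages are asymptotically efficient when the transition kernel is unknown. Known improvements use extra information, such as a parametric marginal [10] or computable conditional expectations [11].

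All this suggests that $A_m/m$ is the best possible squared error under the assumption of [1]. We show that this is true for algorithms that ignore the order of the samples, and false in general. Two examples indicate why.

**Example 1.** Let $L(\mu,p)$ be the stationary chain on $\{-1,1\}$ that at each step is redrawn, with probability $p$, from the law with mean $\mu$, and otherwise stays put. Its largest one-step distance from stationarity is $(1-p)(1+|\mu|)/2$. This is at most $(1-a)/2$ exactly when
$$p\ge\frac{a+|\mu|}{1+|\mu|}.\tag{1}$$
So a slow chain must be nearly balanced. For small $a$, a bias $\mu$ forces about $m|\mu|$ fresh draws, and these reveal the bias once $m|\mu|^3\gg1$.

**Example 2.** Let a regime $S_t$ follow $L(0,a)$, and draw $Z_t$ from one of two unknown, mutually singular laws according to $S_t$. Suppose that $\xi$ has means $\mu\pm\Delta$ in the two regimes. If $\sigma$ is the time average of $S_t$, the sample mean of $\xi$ is off by about $\Delta\sigma$. The sequence $\mu+\Delta S_t$ has empirical variance $\Delta^2(1-\sigma^2)$ and empirical third central moment $-2\Delta^3\sigma(1-\sigma^2)$. Their ratio determines the error $\Delta\sigma$.

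We prove that every slow chain satisfying the assumption of [1], on any standard Borel space, has two nearly balanced regimes. A version of the correction in Example 2 can be computed without knowing the regimes, and it attains the cube-root limit suggested by Example 1.

Section 2 fixes the setting and Section 3 states the results. Section 4 contains the proofs, and Section 5 concludes.

## 2. Preliminaries

Throughout, $m\ge2$. The positive constants $c,C$ may change from line to line. They are absolute, except in statements about regression, where they may depend on $K,M,\beta,s,C_0,C_s$. They never depend on $m$ or $a$. Estimators may be randomized.

### 2.1. Stochastic input process

Let $(Z_t)_{t\in\mathbb Z}$ be a stationary Markov chain on a standard Borel space $\mathcal Z$, with kernel $P$ and marginal $\pi$. We observe $Z_1,\dots,Z_m$. We write $\pi f=\int f\,d\pi$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to $\pi$, and $\|\cdot\|_\infty$ is the supremum norm.

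**Definition 1.** For $0<a\le1$, the class $\mathcal M_a$ consists of the stationary chains with
$$\sup_z\|P(z,\cdot)-\pi\|_{TV}=\sup_{z,A}|P(z,A)-\pi(A)|\le\frac{1-a}2 .$$

**Remark 1.** (i) Such a kernel contracts oscillations by the factor $1-a$, so $\|P^n(z,\cdot)-\pi\|_{TV}\le\frac12(1-a)^n$. Hence $\mathcal M_a$ is exactly the class of stationary chains admitting constants with $2\gamma\rho=1-a$. The chain $L(0,a)$ gives equality for all $n$. In particular, the value $\rho=\beta_1$ in Remark 1(ii) of [1] should read $2\beta_1$.

(ii) The chain $(Z_{2t})$ again belongs to $\mathcal M_a$, and so does the chain of consecutive disjoint blocks of any fixed length. The class $\mathcal M_1$ consists of the i.i.d. sequences.

### 2.2. Regression algorithms

Let $\mathcal Z=\mathcal X\times[-M,M]$ with $\mathcal X$ a compact subset of Euclidean space. Let $K\ne0$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H$. Put $\mathcal E(f)=\int(f(x)-y)^2d\pi$, and let $f^*$ be the regression function. The algorithm studied in [1] is
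$$f_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H}\Big\{\frac1m\sum_{t=1}^m(f(x_t)-y_t)^2+\lambda\|f\|_K^2\Big\}.\tag{2}$$
As in [1], we assume that the sup-norm covering numbers of the unit ball of $\mathcal H$ satisfy $\ln\mathcal N(\varepsilon)\le C_s\varepsilon^{-s}$ for some $s>0$. For fixed $0<\beta\le1$ and $C_0>0$ we consider the condition
$$D(\lambda):=\min_{f\in\mathcal H}\{\|f-f^*\|_2^2+\lambda\|f\|_K^2\}\le C_0\lambda^\beta\qquad(\lambda>0).\tag{3}$$
The Markov assumption concerns the pairs $(x_t,y_t)$, so the noise may be serially dependent. Our lower bounds use this freedom.

**Definition 2.** Let
$$\mathfrak R_m(a)=\inf_{\hat f}\sup\ \mathrm E\big[\mathcal E(\hat f)-\mathcal E(f^*)\big],$$
where the supremum is over the chains in $\mathcal M_a$ that satisfy (3). An algorithm is *symmetric* if permuting the sample does not change the law of its output. Restricting the infimum to symmetric algorithms defines $\mathfrak R_m^{\rm sym}(a)$.

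Algorithm (2) is symmetric, with or without clipping, whenever $\lambda$ is deterministic or chosen by a symmetric rule.

## 3. Main results

We start with a limit on concentration that applies to every estimator. Put
$$I(a,\varepsilon)=\min\{a,\ \varepsilon^2(a+\varepsilon)\}.$$

**Theorem 1.** *Let $\xi:\mathcal Z\to[-1,1]$ take both values $\pm1$, and let $0<\varepsilon\le1/2$. For every estimator $\hat\mu$ there is a chain in $\mathcal M_a$ with*
$$\mathrm{Prob}\{|\hat\mu-\pi\xi|\ge\varepsilon\}\ge\tfrac1{12}\,e^{-4mI(a,\varepsilon)}.$$

To attain this bound we attach weights to the even-numbered samples. Fix $\varepsilon\in[m^{-1/3},1]$ and a finite set $\mathcal F$ of measurable functions $\mathcal Z\to[-1,1]$. Let $n=\lfloor m/2\rfloor$, and let $\varepsilon_0$ be a sufficiently small absolute constant.

**Definition 3.** A *scale* is an integer $\ell\ge1$ with $\varepsilon_\ell:=\varepsilon\sqrt\ell\le\varepsilon_0$. At scale $\ell$, cut $Z_2,Z_4,\dots,Z_{2n}$ into consecutive blocks of length $\ell$, and set
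$$g=\lceil\varepsilon_\ell^{-1/2}\rceil,\qquad G=\lceil\varepsilon_\ell^{-1}\rceil .$$
Let $\langle\cdot\rangle$ denote the average over the $N$ block indices $G<j\le\lfloor n/\ell\rfloor$.

A *probe* $\phi$ is specified by a scale, a function $\xi\in\mathcal F$ and an integer $i$ with $|i|\le\varepsilon^{-2}$. Its value $\phi_j$ is $1$ if the mean of $\xi$ over block $j$ exceeds $i\varepsilon^2$, and $-1$ otherwise. Put
$$\psi_j=\phi_j-\langle\phi_j\rangle,\qquad\Gamma_k=\langle\psi_{j-k}\psi_j\rangle,\qquad\Gamma_*=\langle\psi_{j-2g}\psi_{j-g}\psi_j\rangle .$$
The probe is *persistent* if $\Gamma_g,\Gamma_{2g},\Gamma_G\ge1/2$.

If no probe is persistent, set $w_t=1/n$ for $1\le t\le n$. Otherwise take a persistent probe of smallest scale, breaking ties by a fixed rule. Give each sample in block $j$, for $G<j\le\lfloor n/\ell\rfloor$, the weight
$$w_t=\frac{1+\theta\psi_{j-g}}{N\ell},\qquad\theta=\frac{\Gamma_*}{\Gamma_g(\Gamma_g+\Gamma_{2g})},\tag{4}$$
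and give the remaining samples weight zero.

These weights depend only on the data, $\mathcal F$ and $\varepsilon$. They do not use $a$.

**Theorem 2.** *Let $m^{-1/3}\le\varepsilon\le1$ and $\ln|\mathcal F|\le m\varepsilon^2$. For every chain in $\mathcal M_a$ there is a random variable $\zeta\ge0$ with*
$$\mathrm{Prob}\{\zeta>x\}\le2e^{-cm(a+\varepsilon)x^2}\qquad(x>0)$$
*such that, with probability at least $1-Ce^{-m\varepsilon^2}-2e^{-cma}$,*
$$\Big|\sum_{t=1}^nw_t\,\xi(Z_{2t})-\pi\xi\Big|\le C(\varepsilon+\zeta)(\|\xi\|_2+\varepsilon)\qquad\text{for all }\xi\in\mathcal F.\tag{5}$$

**Corollary 1.** *For every measurable $\xi:\mathcal Z\to[-1,1]$ and $0<\varepsilon\le1/2$ there is an estimator such that, for all $a$ and all chains in $\mathcal M_a$,*
$$\mathrm{Prob}\{|\hat\mu-\pi\xi|\ge\varepsilon\}\le Ce^{-cmI(a,\varepsilon)}.$$

**Remark 2.** For $ma\ge1$, the exponent in [1] is of order $ma^2\varepsilon^2$ and the exponent from [4] is of order $ma\varepsilon^2$. The optimal exponent exceeds the latter by the factor $\min\{\varepsilon^{-2},1+\varepsilon/a\}$, which is unbounded. There is no conflict with asymptotic efficiency [9], since the factor tends to one as $\varepsilon\to0$ with $a$ fixed.

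We now turn to regression. Write $\varphi_m=m^{-2\beta/(2\beta+s)}$.

**Theorem 3.** *In the setting of Section 2.2, for all $0<a\le1$,*
$$c\Big(\mathfrak R_m(1)+\min\Big\{\frac{A_m}m,m^{-2/3}\Big\}+e^{-ma}\Big)\le\mathfrak R_m(a)\le C\Big(\varphi_m+\min\Big\{\frac{A_m}m,m^{-2/3}\Big\}+e^{-cma}\Big)$$
*and*
$$c\Big(\mathfrak R_m(1)+\frac{A_m}m\Big)\le\mathfrak R^{\rm sym}_m(a)\le C\Big(\varphi_m+\frac{A_m}m\Big).$$

**Corollary 2.** *Let $\mathcal H$ be the Sobolev space $H^\alpha[0,1]$ of integer order $\alpha\ge1$, and let $s=1/\alpha$. If $a\ge C\ln m/m$, then*
$$\mathfrak R_m(a)\asymp\varphi_m+\min\Big\{\frac1{ma},m^{-2/3}\Big\},\qquad\mathfrak R_m^{\rm sym}(a)\asymp\varphi_m+\frac1{ma}.$$

**Remark 3.** If $\beta\le s$, the i.i.d. rate $\varphi_m$ is attainable throughout the range $a\ge C\ln m/m$. If $\beta>s$, the best rate valid throughout this range is $m^{-2/3}$, however smooth the target. At the lower end of the range, algorithm (2) has worst-case risk at least $c/\ln m$ for every symmetric choice of $\lambda$.

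**Remark 4.** The gain is tied to the threshold $1/2$ in [1]. Suppose we assume only $\|P^n(z,\cdot)-\pi\|_{TV}\le\gamma(1-a)^n$ with a fixed $\gamma>1/2$. Then $L(\pm\varepsilon,a)$ is admissible for $\varepsilon\le2\gamma-1$. The two-point argument for Theorem 1 then gives risk at least $c_\gamma\min\{1,1/(ma)\}$ for every algorithm. The same chains rule out a gain under a spectral gap or Dobrushin condition alone.

## 4. Proof of main results

We first record some facts about chains in $\mathcal M_a$. It is known (see [12]) that
$$\|Pf\|_2^2\le(1-a)\|f\|_2^2\qquad\text{if }\pi f=0.\tag{6}$$
Indeed, let $f$ be bounded and centered with $\|f\|_2=1$. The spectral theorem and the contraction of oscillations give $\|Pf\|_2^{2k}\le\pi(f\,(P^*P)^kf)\le2\|f\|_\infty(1-a)^k$. Now let $k\to\infty$.

Let $Q(z,\cdot)$ be the measure $P(z,\cdot)\wedge\pi$ scaled down to mass $1/2$, and put $R=P-Q$. Then $Q(z,\cdot)\le\pi$, $R1=1/2$ and $\pi R\le\pi$. By Cauchy–Schwarz, $\|Rf\|_2\le2^{-1/2}\|f\|_2$. The identity $P^k=R^k+\sum_{j<k}R^jQP^{k-1-j}$ gives the first of the bounds
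$$\|P^kf\|_\infty\le2^{-k}\|f\|_\infty+2\|f\|_1,\qquad\|P^kf\|_\infty\le2^{-k/2}\|f\|_\infty+2\|P^{\lfloor k/2\rfloor}f\|_2.\tag{7}$$
The second follows by applying the first to $P^{\lfloor k/2\rfloor}f$. We also use the seminorm $[f]\le\|f\|_2$ defined by
$$[f]^2=\|f\|_2^2-\|Pf\|_2^2=\mathrm E\,(f(Z_1)-Pf(Z_0))^2 .$$

The proofs rest on seven lemmas, in which all chains belong to $\mathcal M_a$. The first follows directly from [4, Theorem 2.1]. The second uses the argument of Khasminskii [13]. The third combines a standard martingale decomposition with a bound on the predictable variance, as is done for instance in [8].

**Lemma 1.** *If $\|Pf\|_2\le(1-\eta)\|f\|_2$ for all centered $f$, and $|\xi|\le1$, then*
$$\mathrm{Prob}\Big\{\Big|\frac1n\sum_{t=1}^n\xi(Z_t)-\pi\xi\Big|>x\Big\}\le2e^{-n\eta x^2/4}.$$

**Lemma 2.** *If $0\le f\le B$ and $u\ge1$, then $\sum_{t=1}^nf(Z_t)\le C(n\,\pi f+Bu)$ with probability at least $1-e^{-u}$.*

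**Proof.** We may assume $B=1$ and $\pi f>0$. Put $k=\lceil1/\pi f\rceil$. By (7), $\sum_{t=1}^k\|P^tf\|_\infty\le5$. Expand $\prod_{t=1}^k(1+f(Z_t)/10)$. By the Markov property, the terms of degree $j$ have total conditional expectation at most $2^{-j}$ given $Z_0$. So the product has conditional expectation at most $2$. Since $e^{x/11}\le1+x/10$ on $[0,1]$, iteration gives $\mathrm E\exp(\sum_{t\le n}f(Z_t)/11)\le2^{n\pi f+1}$. Apply Markov's inequality. □

**Lemma 3.** *Let $g\ge1$, and let $w_t\in[-1,1]$ be a function of $(Z_i)_{i\le t-g}$. For bounded $f$ put $V=\sum_{k<g}[P^kf]$ and $B=\sum_{k<g}\|P^kf\|_\infty$. For $u\ge1$, with probability at least $1-3e^{-u}$,*
$$\Big|\sum_{t=1}^nw_t\big(f(Z_t)-P^gf(Z_{t-g})\big)\Big|\le C\big(V\sqrt{(n+g)u}+Bu\big).$$

**Proof.** Set $w_t=0$ outside $[1,n]$. The sum equals $\sum_{i=2-g}^nd_i$, where
$$d_i=\sum_{k<g}w_{i+k}\big(P^kf(Z_i)-P^{k+1}f(Z_{i-1})\big).$$
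These are martingale differences bounded by $2B$. The conditional variance of $d_i$ is at most $U(Z_{i-1})$, where $U(z)^{1/2}=\sum_{k<g}(\mathrm{Var}_{P(z,\cdot)}P^kf)^{1/2}$. We have $U\le B^2$, and $\pi U\le V^2$ by Minkowski's inequality.

By Lemma 2, the conditional variances sum to at most $\nu=C((n+g)V^2+B^2u)$, except with probability $e^{-u}$. Freedman's inequality [14] bounds by $2\exp(-x^2/(2\nu+4Bx))$ the probability that $|\sum d_i|\ge x$ while the conditional variances sum to at most $\nu$. The claim follows. □

Given $S:\mathcal Z\to\{-1,1\}$ with $|\pi S|\le1/2$, we decompose functions orthogonally as
$$f=\pi f+\Delta(f)(S-\pi S)+f^\circ,\qquad f^\circ=f-\mathrm E_\pi[f\mid S].$$
Note that $|\Delta(f)|\le2\|f\|_2$. Put $\delta_0=10^{-4}$.

**Lemma 4.** *Suppose $|\pi S|\le\delta\le\delta_0$ and $[S]^2\le4\delta$. If $f=f^\circ$ is bounded, then*
$$\|Pf\|_2\le\tfrac34\|f\|_2,\qquad\|Pf\|_1\le\tfrac12\|f\|_1+C\delta\|f\|_\infty .$$

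**Proof.** Let $T(z)\in\{\pm1\}$ be the sign of $PS(z)$, and let $\chi_z$ be the indicator of $\{S=T(z)\}$. Put $p(z)=P(z,\{S\ne T(z)\})=(1-|PS(z)|)/2$. Then $\pi p\le[S]^2/2\le2\delta$, and hence $|\pi T|\le5\delta$.

Let $q_z\le1$ be the density of $Q(z,\cdot)$ with respect to $\pi$. Since it has mass $1/2$,
$$e(z):=\|q_z-\chi_z\|_1\le\delta/2+2p(z),\qquad\pi e\le5\delta .$$
As $\pi(\chi_zf)=0$, we obtain $|Qf(z)|\le\min\{e(z)\|f\|_\infty,\sqrt{e(z)}\|f\|_2\}$. Thus $\|Pf\|_2\le(2^{-1/2}+\sqrt{5\delta})\|f\|_2$, which is the first claim.

For the second claim, use $\|Qf\|_1\le5\delta\|f\|_\infty$ and $\|Rf\|_1\le\|f\|_1-\pi Q|f|$, together with
$$\pi Q|f|\ge\int\pi(\chi_z|f|)\,\pi(dz)-5\delta\|f\|_\infty\ge\frac{1-5\delta}2\|f\|_1-5\delta\|f\|_\infty.\qquad\square$$

Call $S$ a *$\delta$-split* if $|\pi S|\le\delta$ and $\mathrm{Prob}\{S(Z_0)\ne S(Z_1)\}\le\delta$.

**Lemma 5.** *Let $S$ be a $\delta$-split with $\delta\le\delta_0$, and let $f$ be bounded. Let $\varrho\le1$ be the $L^2$ norm of $P$ on centered functions.*

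*(i) For every $g\ge1$,*
$$\sum_{k<g}\big([P^kf]+\|(P^kf)^\circ\|_2\big)\le C\|f\|_2+C\sqrt\delta\sum_{k<g}\|P^kf\|_2 .$$

*(ii) If $f=f^\circ$, then*
$$\|P^kf\|_2\le\Big((3/4)^k+C\sqrt\delta\sum_{j<k}(3/4)^j\varrho^{k-1-j}\Big)\|f\|_2 .$$

*(iii) If $|f|\le1$ and $r_k=\pi(SP^kS)$, then*
$$\|P^kf-\pi f-r_k\,\pi(fS)\,S\|_1\le C(2^{-k}+\delta+k\delta^{3/2}).$$

**Proof.** The definition of a split gives $\|PS-S\|_1\le2\delta$ and $[S]^2+\|PS-S\|_2^2\le4\delta$. In particular Lemma 4 applies. For bounded $h$ we have
$$|\pi(SPh)-\pi(Sh)|=|\mathrm E[(S(Z_0)-S(Z_1))h(Z_1)]|\le2\min\{\delta\|h\|_\infty,\sqrt\delta\|h\|_2\},\tag{8}$$
$$(Ph)^\circ=(Ph^\circ)^\circ+\Delta(h)(PS-S)^\circ.\tag{9}$$

(i) By (9), $\|(Ph)^\circ\|_2\le\frac34\|h^\circ\|_2+C\sqrt\delta\|h\|_2$. Also $[h]\le\|h^\circ\|_2+C\sqrt\delta\|h\|_2$. Take $h=P^kf$ and sum over $k$.

(ii) Put $f_0=f$, $f_{j+1}=(Pf_j)^\circ$ and $e_j=Pf_j-f_{j+1}$. Then $\|f_j\|_2\le(3/4)^j\|f\|_2$. Each $e_j$ is a multiple of $S-\pi S$, and $\|e_j\|_2\le C\sqrt\delta\|f_j\|_2$ by (8). Now use $P^kf=f_k+\sum_{j<k}P^{k-1-j}e_j$.

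(iii) By (8), (9) and Lemma 4, the numbers $x_k=\|(P^kf)^\circ\|_1$ satisfy $x_{k+1}\le x_k/2+C\delta$. Hence $x_k\le C(2^{-k}+\delta)$. Next,
$$\Delta(P^kf)=\pi(SP^kf)+O(\delta)=r_k\pi(fS)+\pi(SP^kf^\circ)+O(\delta).$$
Finally, telescope (8) starting from $\pi(Sf^\circ)=0$, and use (7) and (ii):
$$|\pi(SP^kf^\circ)|\le2\delta\sum_{j<k}\|P^jf^\circ\|_\infty\le C\delta(1+k\sqrt\delta).\qquad\square$$

The next lemma produces the two regimes. Its bound is linear in the gap, as in the improved Cheeger inequality of Kwok et al. [15]. Here we also obtain that the two sides have nearly equal mass.

**Lemma 6.** *Let $1-\eta$ be the $L^2$ norm of $P^2$ on centered functions. Then $\eta\ge a$, and the chain $(Z_{2t})$ has a $C\eta$-split.*

**Proof.** The first claim is (6). For the second we may assume that $\eta$ is small, since any sign function is a $1$-split.

Choose a bounded centered $f$ with $\|f\|_2=1$ and $\|P^2f\|_2\ge1-2\eta$. Put $h=Pf$ and $U(z)=\mathrm{Var}_{P(z,\cdot)}f$. Then $[f]^2+[h]^2\le4\eta$ and $\pi U=[f]^2$. Moreover,
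$$\int(f-h(z))^2\,dQ(z,\cdot)\le U(z),\qquad\text{so}\qquad|h(z)|\le\sqrt2+\sqrt{2U(z)}.\tag{10}$$
Since $\mathrm E(f(Z_1)-h(Z_0))^2\le4\eta$, this implies
$$\|(|f|-\sqrt2)_+\|_2\le C\sqrt\eta.\tag{11}$$

The $\pi\otimes\pi$ mean of $(h(z)-h(z'))^2-(U(z)+U(z'))/(16\eta)$ is at least $2(1-4\eta)-\frac12\ge1$. So there are points $z_\pm$ with
$$d:=h(z_+)-h(z_-)\ge1,\qquad U(z_+)+U(z_-)\le16\eta d^2 .$$
By (10), $d\le2\sqrt2+8\sqrt\eta\,d$. Hence $d\le3$ and $|h(z_\pm)|\le2$.

Let $S=1$ where $f>(h(z_+)+h(z_-))/2$, and $S=-1$ elsewhere. Chebyshev's inequality and (10) give $Q(z_\pm,\{S=\pm1\})\ge\frac12-64\eta$. Since $Q(z,\cdot)\le\pi$, we get $|\pi S|\le128\eta$.

Let $\nu$ be the measure equal to $Q(z_\pm,\cdot)$ on $\{S=\pm1\}$, and let $F=h(z_\pm)$ on $\{S=\pm1\}$. Then $\nu\le\pi$, and $\int(f-F)^2d\nu\le144\eta$. The measure $\pi-\nu$ has mass at most $128\eta$, so (11) gives $\int(f-F)^2d(\pi-\nu)\le C\eta$. Therefore $\|f^\circ\|_2\le C\sqrt\eta$. It follows that $|\Delta(f)|\ge1/2$ and
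$$[S]\le2([f]+\|f^\circ\|_2)\le C\sqrt\eta .$$

Lemma 4 now applies with $\delta=C\eta$, and yields
$$\|h^\circ\|_2\le2[h^\circ]\le2[h]+4[S]\le C\sqrt\eta .$$
Both $f$ and $h=Pf$ are centered and have norm $1-O(\eta)$. So each is within $C\sqrt\eta$ of $S$ or $-S$ in $L^2$. Hence $\|PS-\iota S\|_2\le C\sqrt\eta$ for some sign $\iota$, and
$$4\,\mathrm{Prob}\{S(Z_1)\ne\iota S(Z_0)\}=[S]^2+\|PS-\iota S\|_2^2\le C\eta .$$
Applying this to two consecutive steps completes the proof. □

**Convention.** In Lemma 7 and the proof of Theorem 2 we rename $(Z_{2t})$ as $(Z_t)$ and $P^2$ as $P$. Let $\eta$ and the $\delta$-split $S$, with $\delta=C\eta$, come from Lemma 6. Call the chain *slow* if $\delta\le\delta_0$, and in that case put
$$\sigma=\frac1n\sum_{t=1}^nS(Z_t)-\pi S .$$
If the chain is not slow, set $\Delta(f)=0$, $f^\circ=f-\pi f$ and $\sigma=0$.

In both cases, every bounded $f=f^\circ$ satisfies
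$$\|P^kf\|_2\le C\big((3/4)^k+\sqrt\eta\big)\|f\|_2,\qquad\sum_{k\ge0}\|P^kf\|_2^2\le C\|f\|_2^2,\qquad\sum_{k\ge0}\big([P^kf]+\|(P^kf)^\circ\|_2\big)\le C\|f\|_2.\tag{12}$$
For a slow chain, Lemma 5(ii) gives the first bound and also $\sum_k\|P^kf\|_2\le C\eta^{-1/2}\|f\|_2$. These two imply the second bound, and Lemma 5(i) gives the third. For other chains $\eta\ge c$, and (12) is immediate.

Put $u=m\varepsilon^2$, and call an event *negligible* if its probability is at most $Ce^{-7u}$.

**Lemma 7.** *Let $m^{-1/2}\le\varepsilon\le1$, $m/3\le n\le m$, $|\xi|\le1$ and $v=\|\xi\|_2+\varepsilon$. Put $Y=\frac1n\sum_{t=1}^nw_t\xi^\circ(Z_t)$, where $|w_t|\le1$. Outside a negligible event:*

*(i) if the $w_t$ are deterministic, then $|Y|\le C\varepsilon v$;*

*(ii) if $w_t$ is a function of $(Z_i)_{i\le t-g}$ for some $g\ge\varepsilon^{-1/2}/2$, then $|Y|\le C(\varepsilon+\sqrt\eta)v$.*

**Proof.** Write $f=\xi^\circ$, and take $g=\infty$ in case (i). Let $k$ be the least positive integer for which $k=g$ or $\|P^kf\|_2\le\varepsilon v$. By (12), $k\le C\varepsilon^{-2}\le Cn$ and $\sum_{j<k}\|P^jf\|_2\le Cv/\varepsilon$.

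Apply Lemma 3 with lag $k$ and with $7u$ in place of $u$. By (12) and (7), $V\le Cv$ and $B\le Cv/\varepsilon$. Then apply Lemma 2 to $|P^kf|\le2$. We obtain
$$|Y|\le C\varepsilon v+\frac1n\sum_t|P^kf(Z_{t-k})|\le C(\varepsilon v+\|P^kf\|_2).$$
Either $\|P^kf\|_2\le\varepsilon v$, or $k=g$ and (12) gives $\|P^kf\|_2\le C(\varepsilon+\sqrt\eta)v$. □

**Proof of Theorem 1.** Place the chains of Example 1 on two points where $\xi=\pm1$, and set $P(z,\cdot)=\pi$ at all other points.

Take $p=(a+\varepsilon)/(1+\varepsilon)$. By (1), both $L(\varepsilon,p)$ and $L(-\varepsilon,p)$ lie in $\mathcal M_a$. The sample is a function of the redraw times and the drawn values, and the times have the same law under both chains. So the Kullback–Leibler divergence between the two sample laws satisfies
$$\mathrm{KL}\le(1+mp)\,\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\le1+4m\varepsilon^2(a+\varepsilon).$$
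Every test between two laws errs under one of them with probability at least $\frac14e^{-\mathrm{KL}}$ [16, Theorem 2.2]. This gives the lower bound $\frac1{12}e^{-4m\varepsilon^2(a+\varepsilon)}$.

Next compare $L(0,a)$ with the constant chain $L(1,1)$. Their means are $0$ and $1$. Each produces the sample $(1,\dots,1)$ with probability at least $\frac12(1-a/2)^{m-1}\ge\frac12e^{-ma}$. So under one of them
$$\mathrm{Prob}\{|\hat\mu-\pi\xi|\ge1/2\}\ge\tfrac14e^{-ma}.\tag{13}$$
The larger of the two bounds proves the theorem. □

**Proof of Theorem 2.** Since $\varepsilon^{-1}\le u\le e^u$, there are at most $3\varepsilon^{-4}|\mathcal F|\le3e^{5u}$ probes. We discard a bounded number of negligible events for each pair consisting of a probe and a member of $\mathcal F$. Their union has probability at most $Ce^{-u}$. We also discard $\{|\sigma|>1/2\}$, which has probability at most $2e^{-cma}$ by Lemma 1. Put
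$$\zeta=|\sigma|\min\{1,\sqrt{\eta/\varepsilon}\}.$$
Lemma 1 gives $\mathrm{Prob}\{\zeta>x\}\le2\exp(-n\max\{\eta,\varepsilon\}x^2/4)$, which is the required tail.

At every scale, $(G+1)\ell/n\le9\varepsilon_\ell/u\le\varepsilon$. So $N\asymp u/\varepsilon_\ell^2$, and the averaged blocks cover all but a fraction $\varepsilon$ of the $n$ times. Shifting the index by at most $G$ changes the average $\langle\cdot\rangle$ of a bounded sequence by $O(\varepsilon)$.

Let $\mathbf P$ be the kernel of the block chain, and write $\pi$ also for its marginal. For the block chain, the bound of Lemma 3 divided by $N$ is $C(V\varepsilon_\ell+B\varepsilon_\ell^2)$. For a probe $\phi$ put $f=\phi-\pi\phi$. The constants $C$ in Steps 1–3 do not depend on $\varepsilon_0$, nor on the constants $c_1,C_2$ chosen in Step 3.

*Step 1: Persistence implies slowness.* We have $\Gamma_G\le\langle f_{j-G}f_j\rangle+C\varepsilon$. Apply Lemma 3 with lag $G$. Here $B\le2G$, and $V\le\sqrt G$ because $\sum_k[\mathbf P^kf]^2\le\|f\|_2^2\le1$. Thus
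$$\Gamma_G\le2\|\mathbf P^Gf\|_\infty+C\sqrt{\varepsilon_\ell}.$$
Blocks $k$ apart are separated by more than $(k-1)\ell$ steps, so $\|\mathbf P^kf\|_2\le(1-\eta)^{(k-1)\ell}$. By (7),
$$\Gamma_G\le Ce^{-\eta\ell G/4}+C\sqrt{\varepsilon_\ell}.$$
For small $\varepsilon_0$, the scale of a persistent probe therefore satisfies
$$\eta\ell\le C_1\varepsilon_\ell\tag{14}$$
with an absolute constant $C_1$.

At any scale satisfying (14) we have $\delta\ell\le C\varepsilon_\ell\le\delta_0$, so the chain is slow. The value $S_j$ of $S$ at the last point of block $j$ defines a $\delta\ell$-split of the block chain. Apply Lemma 2 to the two chains of consecutive disjoint pairs. It shows that $S(Z_1),\dots,S(Z_n)$ has at most $Cn(\eta+\varepsilon^2)$ sign changes. Under (14), only a fraction $O(\varepsilon_\ell)$ of the blocks contain one. In particular,
$$\langle S_j\rangle=\sigma+O(\varepsilon_\ell).\tag{15}$$

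*Step 2: The weights balance the regimes.* The use of three separated observations below is borrowed from moment methods for hidden Markov models [17,18].

Fix a probe whose scale satisfies (14), and write $\approx$ for equality up to $O(\varepsilon_\ell)$. Put $q=\pi(fS)$ and $r=\pi(S\,\mathbf P^gS)$. Let $h$ be one of $f,S,fS$, and let $b_j$ be one of $1,\ f_{j-g},\ f_{j-2g},\ f_{j-2g}f_{j-g}$.

Apply Lemma 3 to $h$ with lag $g$. We have $B\le2g$, and $V\le C(1+g\sqrt{\delta\ell})\le C$ by Lemma 5(i). So $\langle b_jh_j\rangle\approx\langle b_j(\mathbf P^gh)_{j-g}\rangle$. By Lemma 5(iii), the bounded function $|\mathbf P^gh-\pi h-r\pi(hS)S|$ has mean $O(\varepsilon_\ell)$. By Lemma 2, its empirical average is $O(\varepsilon_\ell)$ too. The three choices of $h$ give
$$\langle b_jf_j\rangle\approx rq\langle b_jS_{j-g}\rangle,\qquad\langle b_jS_j\rangle\approx r\langle b_jS_{j-g}\rangle,\qquad\langle b_jf_jS_j\rangle\approx q\langle b_j\rangle.\tag{16}$$
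The first two relations imply
$$\langle b_jf_j\rangle\approx q\langle b_jS_j\rangle.\tag{17}$$

Put $x=\langle f_j\rangle$, so that $\psi_j=f_j-x$. Repeated use of (16), with shifts of the index, gives
$$\langle f_{j-g}f_j\rangle\approx rq^2,\qquad\langle f_{j-2g}f_j\rangle\approx r^2q^2,\qquad\langle f_{j-2g}f_{j-g}f_j\rangle\approx rq^2x .$$
Consequently $\Gamma_g\approx rq^2-x^2$, $\Gamma_{2g}\approx r^2q^2-x^2$, and
$$\Gamma_*\approx rq^2x-x(2rq^2+r^2q^2)+2x^3\approx-x(\Gamma_g+\Gamma_{2g}).$$

Suppose now that the probe is persistent. Then $|\theta|\le16$ and $\theta\Gamma_g\approx-x$. Also $q^2\ge\Gamma_g-O(\varepsilon_\ell)\ge1/4$. For $W_j=1+\theta\psi_{j-g}$, relation (17) gives
$$q\langle W_jS_j\rangle\approx\langle W_jf_j\rangle\approx x+\theta\Gamma_g\approx0 .$$
Thus $\langle W_jS_j\rangle\approx0$. Moreover $x\approx q\sigma$ by (15) and (17). Using the count of sign changes once more, we find that the weights (4) satisfy
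$$\Big|\sum_tw_t(S(Z_t)-\pi S)\Big|\le C\varepsilon_\ell,\qquad|\theta|\le C(|\sigma|+\varepsilon_\ell).\tag{18}$$

*Step 3: Well separated regimes are detected.* Fix $\xi\in\mathcal F$ with $\Delta=\Delta(\xi)\ne0$. Put
$$v=\|\xi\|_2+\varepsilon,\qquad d=|\Delta|/v\le2,\qquad\ell_*=\lceil C_2/d^2\rceil .$$
We claim that, for suitable absolute constants $C_2\ge4$ and $c_1\le C_1$, the following holds:
$$\text{if }\ell_*\text{ is a scale and }\eta\sqrt{\ell_*}\le c_1\varepsilon,\text{ then some probe of scale }\ell_*\text{ is persistent.}\tag{19}$$

Write $\xi=\mu_0+\Delta S+\xi^\circ$, where $|\mu_0|\le1$. Take the probe of $\xi$ at scale $\ell_*$ with a threshold within $\varepsilon^2$ of $\mu_0$. Since $\ell_*$ is a scale, $d\ge2\varepsilon$, and so $|\Delta|\ge2\varepsilon^2$.

If $\phi_j\ne\mathrm{sign}(\Delta)S_j$, then either block $j$ contains a sign change, or the mean of $\xi^\circ$ over it has modulus at least $|\Delta|/2$. By (12), the second moment of this mean is at most
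$$\frac2{\ell_*}\|\xi^\circ\|_2\sum_k\|(P^k\xi^\circ)^\circ\|_2\le\frac{Cv^2}{\ell_*}.$$
So a disagreement has probability at most $C(\varepsilon_0+1/C_2)$. By Lemma 2, a bound of the same form holds for the fraction of disagreeing blocks.

For $k\le G$, the fraction of indices with $S_{j-k}\ne S_j$ is at most $CG\ell_*(\eta+\varepsilon^2)\le C(c_1+\varepsilon_0)$. Together with (15), this gives
$$\Gamma_k\ge1-\sigma^2-C(1/C_2+c_1+\varepsilon_0)\qquad(k\le G).$$
We have $\sigma^2\le1/4$ and $2g\le G$. So (19) holds once $C_2$ is large and $c_1,\varepsilon_0$ are small.

*Step 4: Conclusion.* Fix $\xi\in\mathcal F$, with $v$ and $d$ as above. If $\Delta=0$, the terms containing $d$ vanish.

Suppose first that no probe is persistent. By Lemma 7(i), the error is at most $v(C\varepsilon+d|\sigma|)$. By (19), either $\ell_*$ is not a scale, which gives $d\le C\varepsilon$, or $\eta\sqrt{\ell_*}>c_1\varepsilon$, which gives $d\le C\min\{1,\eta/\varepsilon\}$. In both cases $d|\sigma|\le C(\varepsilon+\zeta)$, and (5) follows.

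Suppose next that a persistent probe of smallest scale $\ell$ was selected. If $\ell>\ell_*$, then (19) forces $\eta\sqrt{\ell_*}>c_1\varepsilon$, whereas (14) says that $\eta\sqrt\ell\le C_1\varepsilon$. So in every case $\ell\le C\ell_*$, and hence $d\varepsilon_\ell\le C\varepsilon$. The error equals
$$\pi\xi\Big(\sum_tw_t-1\Big)+\Delta\sum_tw_t(S(Z_t)-\pi S)+\sum_tw_t\xi^\circ(Z_t).$$
The first term is $O(\varepsilon v)$, because $\sum_tw_t-1=\theta\langle\psi_{j-g}\rangle=O(\varepsilon)$. The second is $O(\varepsilon v)$ by (18).

For the third term, write $W_j=(1-\theta\langle\phi_j\rangle)+\theta\phi_{j-g}$. The value $\phi_{j-g}$ is determined at least $(g-1)\ell\ge\varepsilon^{-1/2}/2$ steps before block $j$. The two parts of Lemma 7 and (18) bound this term by
$$Cv(\varepsilon+|\theta|\sqrt\eta)\le Cv\big(\varepsilon+|\sigma|\sqrt\eta+\varepsilon\sqrt{\eta\ell}\big)\le Cv(\varepsilon+\zeta).$$
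This proves (5). □

**Proof of Corollary 1.** Put $\varepsilon'=\varepsilon/C_3$ with $C_3$ large. If $m\varepsilon'^3\ge1$, apply Theorem 2 with $\varepsilon'$ and $\mathcal F=\{\xi\}$. The error is below $\varepsilon$ when (5) holds and $\zeta\le\varepsilon'$. This fails with probability at most $Ce^{-cmI(a,\varepsilon)}$.

If $m\varepsilon'^3<1$, use the sample mean. By (6) and Lemma 1, it fails with probability at most $2e^{-cma\varepsilon^2}\le Ce^{-cm\varepsilon^2(a+\varepsilon)}$. □

**Proof of Theorem 3.** We proceed in three steps.

*Step 1: Upper bounds.* Let $C_4\varphi_m\le\varepsilon^2\le1$ with $C_4\ge1$ large. If no such $\varepsilon$ exists, the estimator $0$ suffices. By (3) with $\lambda=\varepsilon^{2/\beta}$, the ball of radius $\sqrt{C_0}\,\varepsilon^{1-1/\beta}$ in $\mathcal H$ contains a function within $\sqrt{C_0}\,\varepsilon$ of $f^*$ in $L^2$.

Take a minimal sup-norm $\varepsilon$-net of this ball and clip its members to $[-M,M]$. The resulting set $\mathcal G$ contains some $f_0$ with $\|f_0-f^*\|_2\le C\varepsilon$, and
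$$\ln|\mathcal G|\le C_sC_0^{s/2}\varepsilon^{-s/\beta}\le m\varepsilon^2/2 .$$
Let $\mathcal F$ consist of the functions
$$\xi_{f,f'}(x,y)=\frac{(f(x)-y)^2-(f'(x)-y)^2}{4M^2},\qquad f,f'\in\mathcal G.$$
They satisfy $|\xi_{f,f'}|\le1$ and $\|\xi_{f,f'}\|_2\le\|f-f'\|_2/M$.

Take $\varepsilon^2=\max\{C_4\varphi_m,m^{-2/3}\}$. Let $\hat f$ minimize $\sum_tw_t(f(x_{2t})-y_{2t})^2$ over $\mathcal G$, with the weights of Definition 3. Put $e=\|\hat f-f^*\|_2$, so that the excess risk is $e^2$. Applying (5) to $\xi_{\hat f,f_0}$ gives
$$e^2\le C\varepsilon^2+C(\varepsilon+\zeta)(e+\varepsilon),\qquad\text{hence}\qquad e^2\le C(\varepsilon^2+\zeta^2).$$
We always have $e\le2M$. Also $\mathrm E\zeta^2\le C/(m\varepsilon)\le C\varepsilon^2$. Since $m\varepsilon^2$ is at least a positive power of $m$, we have $\exp(-m\varepsilon^2)\le C\varepsilon^2$. Therefore
$$\mathfrak R_m(a)\le C\big(\varphi_m+m^{-2/3}+\exp(-cma)\big).\tag{20}$$

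Now take $\varepsilon^2=C_4\varphi_m$ and minimize the unweighted empirical error of the full sample over $\mathcal G$, breaking ties by a fixed rule. This algorithm is symmetric. Apply Lemma 7(i) to the even and to the odd subsequence, with a union bound over $\mathcal F$. With probability at least $1-C\exp(-m\varepsilon^2)$, the full sample mean satisfies the bound in (5) with $\zeta=|\sigma_{\rm even}|+|\sigma_{\rm odd}|$. By Lemma 1, $\mathrm E\zeta^2\le C\min\{1,1/(ma)\}$. The same calculation gives $\mathfrak R^{\rm sym}_m(a)\le C(\varphi_m+A_m/m)$. Together with (20), this proves both upper bounds.

*Step 2: Lower bound for all algorithms.* Since $\mathcal M_1\subset\mathcal M_a$, we have $\mathfrak R_m(a)\ge\mathfrak R_m(1)$.

Choose $x_0$ with $\kappa^2=K(x_0,x_0)>0$, and put $h=\min\{M,\sqrt{C_0}\,\kappa^\beta\}$. Place $L(\mu,p)$ on the points $(x_0,\pm h)$. Then $f^*(x_0)=h\mu$ and $D(\lambda)\le h^2\min\{1,\lambda/\kappa^2\}\le C_0\lambda^\beta$. The excess risk is $h^2(\hat\mu-\mu)^2$, where $\hat\mu=\hat f(x_0)/h$.

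The proof of Theorem 1, with $\varepsilon=\frac12\min\{(ma)^{-1/2},m^{-1/3}\}$, gives risk at least $c\min\{A_m/m,m^{-2/3}\}$. Inequality (13) gives risk at least $ce^{-ma}$.

*Step 3: Lower bound for symmetric algorithms.* Step 2 settles the case of bounded $A_m$. So we may assume that $\omega=\max\{a/2,1/m\}\asymp1/A_m$ is small.

On the two-point samples of Step 2, the law of a symmetric $\hat\mu$ depends only on the number $k$ of positive labels. Put
$$\bar y=2k/m-1,\qquad\tau=(20m\omega)^{-1/2},$$
and call $k$ *central* if $|\bar y|\le\tau$. We show that each central $k$ has probability at least $c/(m\tau)$ in two different experiments.

The first experiment is $L(0,2\omega)\in\mathcal M_a$. Its number $J$ of sign changes is binomial with parameters $m-1$ and $\omega$. This number is odd with probability $\frac12(1-(1-2\omega)^{m-1})>0.3$. By Chebyshev's inequality, $|J-\mathrm EJ|\le\sqrt{10m\omega}$ with probability at least $0.9$. So with probability at least $1/5$ we have $J=2j+1$ and $cm\omega\le J\le5m\omega$.

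Given such a $J$, the run lengths form a uniform composition of $m$, with $j+1$ runs of each sign. For $j<k<m-j$, the conditional probability of $k$ is therefore proportional to $\binom{k-1}j\binom{m-k-1}j$, and hence to
$$\prod_{i=1}^j\Big(1-\frac{\bar y^2}{(1-2i/m)^2}\Big).$$
This product is at most $e^{-j\bar y^2}$, so its sum over $k$ is at most $Cm/\sqrt{j+1}\le Cm\tau$. Since $j\le m/4$, it is at least $1-4j\tau^2\ge1/2$ for central $k$. This proves the claim for the first experiment.

In the second experiment, draw $\mu$ uniformly from $[-2\tau,2\tau]$ and sample i.i.d. with mean $\mu$. The probability of $k$ is
$$\frac{\mathrm{Prob}\{|2X-1|\le2\tau\}}{2\tau(m+1)},\qquad X\sim\mathrm{Beta}(k+1,m-k+1).$$
For central $k$, the variable $2X-1$ has mean in $[-\tau,\tau]$ and variance at most $1/m$. So the numerator is at least $1-20\omega\ge1/2$, as needed.

Let $\mathcal R$ be the worst mean squared error of $\hat\mu$ over the chains $L(\mu,p)\in\mathcal M_a$. In the first experiment $\mathrm E\hat\mu^2\le\mathcal R$. In the second, $\mathrm E(\hat\mu-\bar y)^2\le2\mathcal R+2/m$. Adding these and using $\hat\mu^2+(\hat\mu-\bar y)^2\ge\bar y^2/2$, we get
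$$3\mathcal R+\frac2m\ge\frac c{m\tau}\sum_{k\text{ central}}\bar y^2\ge\frac c{m\omega}.$$
For small $\omega$ this gives $\mathcal R\ge cA_m/m$. □

**Proof of Corollary 2.** The covering condition with $s=1/\alpha$ is the theorem of Birman and Solomyak [19]. In the stated range, $A_m\asymp1/a$ and $e^{-cma}\le1/m$. It remains to check the classical bound $\mathfrak R_m(1)\ge c\varphi_m$.

Take uniform inputs, labels $\pm M$, and $f^*(x)=h\sum_{j<k}\pm\chi(kx-j)$, where $\chi\ne0$ is smooth and supported in $(0,1)$. Then
$$D(\lambda)\le\min\{\|f^*\|_2^2,\lambda\|f^*\|_K^2\}\le Ch^2k^{2\alpha\beta}\lambda^\beta .$$
Choose $k=\lceil m^{1/(2\alpha\beta+1)}\rceil$ and $h=ck^{-\alpha\beta}$. Then (3) holds, and sample laws that differ in one sign have Kullback–Leibler divergence at most $Cmh^2/k\le1$. Assouad's lemma [16, Theorem 2.12] gives risk at least $ch^2\asymp\varphi_m$. □

## 5. Conclusions

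For stationary chains with $2\gamma\rho=1-a$, the dependence term in the risk can be reduced to $A_m/m$, and no symmetric algorithm can reduce it further. Using the order of the samples lowers it to $\min\{A_m/m,m^{-2/3}\}$ when $a\ge C\ln m/m$, and this is optimal.

Our upper bounds for regression use least squares over a finite net, and we make no claim of computational efficiency. For algorithm (2) itself we have proved only the lower bound. It remains open whether a reweighted form of (2) attains the same rate in polynomial time. The sharp constants in the exponent of Corollary 1 are also open.
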